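\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\textbf{Spurious Excitation Beyond Second Order:\\
Exponential Limits to Identification from Binned\\ Hawkes Counts at High Activity}}
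\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent signal can reproduce the spectrum of a Hawkes process, and higher-order statistics have been proposed to resolve the ambiguity. We study how much they can help when events are counted in bins of fixed width, activity is high, and the signal is unrestricted apart from a bound proportional to the activity. Multiply the baseline of a stable multivariate Hawkes process by a large factor $m$ and consider a competing excitation kernel. Suppose that this kernel, with a deterministic baseline strictly inside the allowed range, matches the mean and produces a strictly smaller count spectrum. We then construct a latent signal, with one component per stream, under which $n$ consecutive count vectors are within total variation $ne^{-cm}$ of the original ones. If the kernel cannot match the mean without exceeding the spectrum, a number of bins independent of $m$ suffices to reject it. The boundary between these cases is left open. In particular, detecting any excitation in a univariate process with a nonzero completely monotone kernel takes $e^{\Theta(m)}$ bins, at every fixed bin width. For smooth non-exponential kernels of this type, exact event times reduce the required record length to a polynomial in $m$.
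\end{abstract}

\section{Introduction}
How long must event streams be observed before excitation can be told apart from a response to unobserved information? The mean and spectrum often cannot make the distinction. \citet{JungLee} construct a bivariate Hawkes process with directional cross-excitation whose first two moments are those of a model with no excitation. They then show that third-order cumulants separate the pair, and that such cumulants identify a one-factor model generically and locally in dimensions two and three.

These positive results restrict the latent signal, through symmetry of its law or through the number of factors. An analyst who cannot defend such restrictions needs to know whether the higher-order information belongs to the data or to the assumptions. We answer this question for binned counts from active streams. Apart from a boundary case, a competing kernel is either rejected quickly by the first two moments or cannot be rejected by any statistic until the record is exponentially long in the activity level.

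\subsection{Related literature}
The distinction between true and apparent contagion goes back at least to \citet{Feller}. \citet{Hawkes} gave a second-order equivalence between self-exciting and doubly stochastic processes, and \citet{FilimonovSornette} documented spurious branching ratios in financial calibrations. Hawkes models can be estimated from the spectrum of binned counts \citep{CheyssonLang} or from integrated cumulants \citep{Achab}. \citet{Kresin} construct reversible cluster processes with Hawkes spectra and examine their separation by the bispectrum.

The closest result on full laws is due to \citet{Petrillo}: a stationary univariate Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. That paper also gives pointwise consistent tests of the Cox hypothesis. Its bound on their power, obtained from its Proposition~5.3, concerns nearly exponential kernels and weakens as the baseline increases. A related exact result for a single count is that the generalized Poisson law is a Poisson mixture \citep{JoeZhu}. Our bounds concern fixed kernels that may be far from exponential, allow a nonzero competing network, and strengthen as the baseline increases. On the positive side, \citet{MosselSridhar} recover sparse networks with smoothly varying baselines from closely spaced events.

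Matching many moments of Poisson mixtures is an established route to statistical lower bounds; see \citet{WuYang}. Here one of the two laws is prescribed, and the approximation must hold jointly over exponentially many dependent bins. Our construction uses three classical devices: Gaussian linearization of a quadratic form, random signs with a prescribed product, and the saddlepoint method \citep{Daniels}.

\subsection{Contributions and proof strategy}
First, we show that a strict second-order inequality implies approximate equivalence of the entire count laws (Theorem~\ref{thm:main}). The error over $n$ bins is at most $ne^{-cm}$ at large activity $m$. The result holds in every dimension, for stable nonnegative integrable kernels with no smoothness or further tail condition. The proof writes down the generating function that an exactly mimicking signal would need. This function need not belong to a probability law. We express it as a mixture of products of one-variable functions, and replace each factor by a true Laplace transform.

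Second, we obtain a testing dichotomy for bounded competing signals (Theorem~\ref{thm:dichotomy}). Kernels that violate the second-order inequality are rejected from a bounded number of bins. Kernels that satisfy it strictly require exponentially many. For the hypothesis of no excitation, the exponential order is exact.

Third, we show that binning can be the cause of this cost. For smooth non-exponential univariate kernels with $\varphi(0)>0>\varphi'(0)$ and a constant baseline, exact event times separate the process from all Cox processes in polynomial time (Theorem~\ref{thm:times}). For sums of two or more distinct exponentials and for shifted power laws, every fixed bin width therefore turns a polynomial problem into an exponential one.

The mimicking signal has $d$ components and is stationary under shifts by the bin width. It does not respect a one-factor restriction when $d\ge2$, so there is no conflict with the identification theorem of \citet{JungLee}. Constants depend on the model and the bin width, and we do not evaluate them numerically.

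Section~\ref{sec:model} gives the model. Section~\ref{sec:equiv} proves the equivalence theorem, Section~\ref{sec:limits} derives the testing limits, and Section~\ref{sec:times} treats event times. Two analytic verifications are in the appendices.

\section{Model}\label{sec:model}
A \emph{kernel} $\psi$ is a $d\times d$ matrix of nonnegative integrable functions on $[0,\infty)$. It is \emph{stable} if $\Psi=\int\psi$ has spectral radius $\rho(\Psi)<1$. A \emph{signal} $\nu$ is a measurable $[0,\infty)^d$-valued process on $\R$ with bounded mean. The path of $\nu$ is drawn first. Immigrants then arrive as Poisson processes with these rates and generate independent Hawkes clusters \citep{HawkesOakes}. Given $\nu$, the intensity is
\[
\lambda^i_t=\nu^i_t+\sum_j\int_{(-\infty,t)}\psi_{ij}(t-s)\dd N^j_s .
\]
The case $\psi=0$ is a Cox process.

Fix a bin width $h>0$. A \emph{site} is a pair $a=(t,i)\in\cS=\Z\times\{1,\dots,d\}$, and its count is $X_a=N^i([th,(t+1)h))$. Let $\mathsf P^n_{\psi,\nu}$ be the law of the counts with $0\le t<n$.

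\begin{assumption}[Data-generating process]\label{ass}
The kernel $\varphi$ is stable, with $\Phi=\int\varphi$, and $\mu\in(0,\infty)^d$. At activity level $m\in\mathbb N$ the signal is $m\mu+Y^{(1)}+\dots+Y^{(m)}$. The $Y^{(l)}$ are independent copies of a stationary signal $Y$ with finite moments and
\[
\int_{\R^{k-1}}\bigl|\cum(Y^{i_1}_0,Y^{i_2}_{s_2},\dots,Y^{i_k}_{s_k})\bigr|\dd s_2\cdots\dd s_k\le C^kk!
\]
for some $C$, all $k\ge2$ and all indices.
\end{assumption}

The leading case is $Y\equiv0$, an ordinary Hawkes process with baseline $m\mu$. Poisson shot noise with bounded integrable responses is also allowed. Write $\mathsf P^n_m$ for the law of $n$ bins at level $m$. At level one the mean intensity is $\Lambda=(I-\Phi)^{-1}(\mu+\E Y_0)$. With $D_\Lambda=\diag(\Lambda)$ and $S_Y$ the spectral density of $Y$, the Bartlett spectrum and count spectrum have the standard forms
\begin{equation}\label{eq:spectrum}
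S=(I-\widehat\varphi)^{-1}(D_\Lambda+S_Y)\bigl[(I-\widehat\varphi)^{-1}\bigr]^*,
\qquad
f(\lambda)=\frac1h\sum_{l\in\Z}S(\omega_l)\Bigl(\frac{2\sin(\omega_lh/2)}{\omega_l}\Bigr)^2,
\end{equation}
where $\omega_l=(\lambda+2\pi l)/h$ and $|\lambda|\le\pi$. At level $m$, the mean and both spectra are multiplied by $m$.

Fix $M>\max_i\Lambda_i$. A \emph{competitor} at level $m$ is a stable kernel $\psi$ together with any signal taking values in $[0,Mm]^d$. The signal need not be stationary. Let $\mathcal B$ be the set of measurable $h$-periodic functions $b:\R\to[0,M]^d$. Denote by $\ell_{\psi,b}$ and $f_{\psi,b}$ the mean vector and spectral density of the counts under kernel $\psi$ and deterministic signal $b$.

\begin{definition}[Compatibility]
A stable kernel $\psi$ is \emph{compatible} if, for some $b\in\mathcal B$,
\[
\ell_{\psi,b}=h\Lambda,\qquad f_{\psi,b}(\lambda)\preceq f(\lambda)\quad\text{for all }\lambda .
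\]
It is \emph{strictly compatible} if $b$ can be chosen with values in a compact subset of $(0,M)^d$ and with $f-f_{\psi,b}$ positive definite at every frequency.
\end{definition}

Randomness in a signal can only add covariance. Compatibility is therefore necessary for a competitor with an $h$-stationary signal to match the first two moments, with $b=\E\nu/m$. The simplest choice is the constant $b=(I-\Psi)\Lambda$. Then $f_{\psi,b}$ is given by \eqref{eq:spectrum} with $\psi$ in place of $\varphi$ and $S_Y=0$. The zero kernel is strictly compatible exactly when $f(\lambda)\succ hD_\Lambda$ for all $\lambda$, that is, when the counts are overdispersed at every frequency.

We record the cluster facts used below. For a stable kernel $\psi$, let $\xi^{j,s}=(\xi^{j,s}_a)_{a\in\cS}$ be the bin counts of a cluster with a type-$j$ root at time $s$. Its total size $|\xi^{j,s}|$ has a law that does not depend on $s$ and has a finite exponential moment. Put $v_j(s;\theta)=\E\exp\ip\theta{\xi^{j,s}}-1$. For finitely supported $\theta$ with $\|\theta\|_\infty$ small,
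\begin{align}
\E[e^{\ip\theta X}\mid\nu]&=\exp\int\nu_s\cdot v(s;\theta)\dd s,\label{eq:pgf}\\
\log(1+v_j(s;\theta))&=\theta_{(\lfloor s/h\rfloor,j)}+\sum_i\int_0^\infty\psi_{ij}(u)v_i(s+u;\theta)\dd u.\label{eq:branch}
\end{align}
Each cluster point falls in a given bin for a set of root times of length $h$. Hence, for deterministic $\nu$ with values in $[0,Mm]^d$,
\begin{equation}\label{eq:cumsum}
\sum_{a_2,\dots,a_k}|\cum(X_{a_1},\dots,X_{a_k})|\le Mmh\sum_j\E|\xi^{j,0}|^k=O(m).
\end{equation}

\section{Spurious excitation beyond second order}\label{sec:equiv}

\begin{theorem}[Exponential equivalence]\label{thm:main}
Under Assumption~\ref{ass}, let $\psi$ be strictly compatible with baseline $b$, and let $\varepsilon>0$. There are $c>0$ and $m_0$ with the following property. For each $m\ge m_0$ there is a signal $\nu$ with values in $[0,Mm]^d$, stationary and ergodic under shifts by $h$, such that $|\nu^i_s-mb_i(s)|\le\varepsilon m$ for all $i,s$ and
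\[
d_{\rm TV}\bigl(\mathsf P^n_m,\mathsf P^n_{\psi,\nu}\bigr)\le ne^{-cm}\qquad\text{for every }n\ge1 .
\]
\end{theorem}

The same signal serves for every record length. Throughout the proof, constants are independent of $m$ and $n$.

\subsection{The generating function required of the signal}
For a finitely supported multi-index $k=(k_a)_{a\in\cS}$, write $x^k=\prod_ax_a^{k_a}$ and $|k|=\sum_ak_a$. Let $\mathcal A_r$ be the Banach algebra of real power series $A=\sum_{k\ne0}A_kx^k$ with $\|A\|_r=\sum|A_k|r^{|k|}<\infty$. The time shift $\tau$ acts isometrically on it.

An \emph{analytic field} is a family $(A_a)$ in some $\mathcal A_r$ with $A_{(t,i)}=\tau^tA_{(0,i)}$. Its norm is $\max_a\|A_a\|_r$. A \emph{potential} is a sum $\sum_{t\in\Z}\tau^tA$ with $A$ in some $\mathcal A_r$. Keeping one variable from each monomial and bounding the others by $r$ gives
\[
\sum_t|\tau^tA(x)|\le\|A\|_r\|x\|_1/r\qquad\text{when }\|x\|_\infty\le r.
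\]
Thus potentials converge absolutely at such $x\in\ell^1(\cS)$, and analytic fields map these $x$ into $\ell^1(\cS)$. If a potential is collected as $\sum_kc_kx^k$, then
\begin{equation}\label{eq:incidence}
\max_a\sum_{k:\,k_a\ge1,\ |k|\ge j}|c_k|\varrho^{|k|}\le\sum_{|k|\ge j}|k|\,|A_k|\varrho^{|k|}=O(\varrho^j)\qquad(\varrho\downarrow0).
\end{equation}

For a bounded real array $z=(z_a)$, define
\begin{equation}\label{eq:signal}
\nu^z=mb+\bar z-\psi*\bar z,\qquad \bar z_i(s)=z_{(\lfloor s/h\rfloor,i)}/h .
\end{equation}
The convolution term offsets propagation by $\psi$, so that $z_a$ changes the mean count at site $a$ only.

\begin{lemma}[Change of variables]\label{lem:change}
Under the hypotheses of Theorem~\ref{thm:main}, there are $r>0$, an analytic field $g$, and potentials $F_b$ and $H$ such that the following hold for finitely supported complex $\theta$ with $\|\theta\|_\infty\le r$.
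\begin{enumerate}[label=(\roman*)]
\item Under kernel $\psi$ and a nonnegative signal $\nu^z$, $\ \E e^{\ip\theta X}=\exp\{mF_b(\theta)+\ip z{g(\theta)}\}$.
\item Under the data-generating process, $\ \E e^{\ip\theta X}=\exp\{mF_b(\theta)+mH(g(\theta))\}$.
\item $H(x)=\frac12\ip x{\Gamma x}+\sum_{|k|\ge3}c_kx^k$, where $\Gamma$ has uniformly summable rows and $\Gamma\succeq2\sigma^2I$ on $\ell^2(\cS)$ for some $\sigma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ and $v^\varphi$ be the cluster functions of $\psi$ and $\varphi$. We have $\|v_j(s;\cdot)\|_r\le\E e^{r|\xi^{j,s}|}-1=O(r)$ and $v_j(s+h;\cdot)=\tau v_j(s;\cdot)$, and likewise for $v^\varphi$. Hence $F_b=\int b\cdot v$ is a potential. Put
\begin{align*}
g_{(t,j)}(\theta)&=\frac1h\int_{th}^{(t+1)h}\Bigl\{v_j(s)-\sum_i\int_0^\infty\psi_{ij}(u)v_i(s+u)\dd u\Bigr\}\dd s\\
&=\theta_{(t,j)}+\frac1h\int_{th}^{(t+1)h}\{v_j(s)-\log(1+v_j(s))\}\dd s,
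\end{align*}
where the second line uses \eqref{eq:branch}. The first line and \eqref{eq:pgf} give (i).

For the data-generating process, let $F(\theta)$ be $\int\mu\cdot v^\varphi$ plus the cumulant series of $\int Y_s\cdot v^\varphi(s;\theta)\dd s$. Restricting the first integration variable to $[0,h)$ gives a $k$th term of $\mathcal A_r$-norm at most $h(C'r)^k$, by Assumption~\ref{ass}. So $F$ is a potential. For small real $\theta$, the cumulant generating series of $\int Y\cdot v^\varphi$ has radius greater than one, and hence so does its moment generating series. Thus $\E e^{\ip\theta X}=e^{mF(\theta)}$. Analytic continuation extends this to complex $\theta$.

The second line above reads $g(\theta)=\theta+B(\theta)$, where the analytic field $B$ has only terms of degree at least two. For small $\varrho$, consider analytic fields $\Theta$ of $\mathcal A_\varrho$-norm at most $2\varrho$. On this ball, $B(\Theta)$ has norm $O(\varrho^2)$ and Lipschitz constant $O(\varrho)$ in $\Theta$. The contraction $\Theta\mapsto x-B(\Theta)$ therefore has a fixed point, which satisfies $g(\Theta(x))=x$ and has linear part $x$. The same Lipschitz bound makes $g$ injective on the $\ell^\infty$-ball of radius $2\varrho$. Hence $\Theta(g(\theta))=\theta$ for small $\theta$.

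Set $H=(F-F_b)\circ\Theta$. This is a potential and satisfies (ii). The linear part of $F-F_b$ vanishes because the means agree. Its Hessian $\Gamma$ is therefore also the Hessian of $H$. It is the difference of the two covariance matrices, and its rows are summable by \eqref{eq:incidence}. Its symbol $f-f_{\psi,b}$ is continuous and positive definite on $[-\pi,\pi]$, which gives (iii).
\end{proof}

\subsection{Approximate realization by a bounded signal}
By Lemma~\ref{lem:change}, exact equivalence would follow from a suitably bounded random array $Z$ with $\E e^{\ip Zx}=e^{mH(x)}$. We construct an approximate solution, beginning with one variable.

\begin{lemma}[One site]\label{lem:one}
Fix $r_0,C_0,\sigma,\varepsilon>0$. There are $\delta_0,c_0>0$ and $m_0$ with the following property. Let $q$ be holomorphic near the disc $|x|\le r_0$, real on its real diameter, and bounded by $C_0$ on the disc. Suppose $q(0)=q'(0)=0$ and $q''(0)\ge\sigma^2$. For $m\ge m_0$ there is a probability measure $\pi$ on $[-\varepsilon m,\varepsilon m]$, depending measurably on $q$, such that
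\[
\sup_{|x|\le\delta_0}\Bigl|\int e^{xz}\pi(\mathrm dz)-e^{mq(x)}\Bigr|\le e^{-c_0m}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:one}. The next lemma reduces the dependent problem to this case. A monomial of degree at least three can be generated, with either sign, by rare random perturbations of the one-site exponents. At scale $\varrho$ their total rate per site is $O(m\varrho^3)$, and each costs $O(\varrho^{-2})$ in variance. The total cost is $O(m\varrho)$, which any strict spectral margin covers when $\varrho$ is small.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $H$ be a potential satisfying Lemma~\ref{lem:change}(iii), and let $\varepsilon>0$. There are $\delta,c>0$ such that, for all large $m$, there is a time-stationary mixing random array $(\pi_a,R_a)_{a\in\cS}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\pi_a$ is a probability measure on $[-\varepsilon m,\varepsilon m]$, with transform $L_a(x)=\int e^{xz}\pi_a(\mathrm dz)$. The function $R_a$ is holomorphic near $|x|\le2\delta$, and $R_a(0)=0$.
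\item For finitely supported $x$ with $\|x\|_\infty\le\delta$, $\ e^{mH(x)}=\E\prod_a\{L_a(x_a)+R_a(x_a)\}$.
\item With $e_a=\sup_{|x|\le2\delta}|R_a(x)|$, every finite $A\subset\cS$ satisfies $\E\prod_{a\in A}e_a\le e^{-cm|A|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varrho\in(0,1)$ be small. Take a centered Gaussian array $G$ with covariance $m(\Gamma-2\sigma^2I)$. For each $k$ with $|k|\ge3$ and $c_k\ne0$, let $\Sigma_k$ be the set of sign vectors $s\in\{-1,1\}^{\supp k}$ whose product is the sign of $c_k$. Independently of $G$, take independent Poisson variables $P_{k,s}$, $s\in\Sigma_k$, with means $m|c_k|\varrho^{|k|}/|\Sigma_k|$. For $|x|<\varrho$ define
\[
Q_a(x)=m\sigma^2x^2+G_ax+\sum_{k:\,k_a\ge1}\ \sum_{s\in\Sigma_k}P_{k,s}\log\bigl(1+s_a(x/\varrho)^{k_a}\bigr).
\]
The number of logarithmic terms, $J_a=\sum_{k:\,k_a\ge1}\sum_sP_{k,s}$, has finite mean by \eqref{eq:incidence}.

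The product of the signs over a nonempty proper subset of $\supp k$ averages to zero on $\Sigma_k$. Consequently
\[
\frac1{|\Sigma_k|}\sum_{s\in\Sigma_k}\ \prod_{a\in\supp k}\bigl(1+s_a(x_a/\varrho)^{k_a}\bigr)=1+\operatorname{sign}(c_k)\,\varrho^{-|k|}x^k .
\]
The Gaussian and Poisson generating functions now give the exact identity
\begin{equation}\label{eq:exact}
\E\prod_ae^{Q_a(x_a)}=e^{mH(x)}
\end{equation}
for finitely supported $x$ with $\|x\|_\infty\le\varrho/2$. The product is integrable because the $J_a$ are Poisson and the $G_a$ are Gaussian.

Put $D_a=J_a+\varrho^{3/2}|G_a|$. For finite $A$, \eqref{eq:incidence} at radius $e^2\varrho$ gives
\[
\E e^{2\sum_{a\in A}J_a}=\exp\Bigl\{m\sum_{|k|\ge3}|c_k|\varrho^{|k|}\bigl(e^{2|A\cap\supp k|}-1\bigr)\Bigr\}\le e^{C\varrho^3m|A|}.
\]
Summing over the possible signs of the $G_a$ gives
\[
\E e^{2\varrho^{3/2}\sum_{a\in A}|G_a|}\le2^{|A|}e^{2\|\Gamma\|\varrho^3m|A|}.
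\]
By Cauchy--Schwarz, with $C_1$ independent of $\varrho$,
\begin{equation}\label{eq:Dmoment}
\E e^{\sum_{a\in A}D_a}\le\bigl(2e^{C_1\varrho^3m}\bigr)^{|A|}.
\end{equation}
Let $\kappa=\sigma^2\varrho^2/2$. Fix $\varrho$ so small that $C_1\varrho^3\le\kappa/4$ and $\varrho^{-3/2}\kappa\le\varepsilon/2$. Directly from the definition of $Q_a$, for $|x|\le\varrho/2$,
\[
|Q_a(x)|\le m\sigma^2|x|^2+2\varrho^{-3/2}D_a|x|,\qquad
|Q_a'(0)|\le\varrho^{-3/2}D_a,\qquad
Q_a''(0)\ge2m\sigma^2-2\varrho^{-2}D_a .
\]
We now choose $\pi_a$ and set $R_a=e^{Q_a}-L_a$.

If $D_a\le\kappa m$, then $Q_a''(0)\ge m\sigma^2$ and $|Q_a'(0)|\le\varepsilon m/2$. Apply Lemma~\ref{lem:one}, with $\varepsilon/2$, to the uniformly bounded function $q(x)=\{Q_a(x)-Q_a'(0)x\}/m$. Let $\pi_a$ be the resulting measure translated by $Q_a'(0)$. For small $\delta$ this gives $e_a\le e^{-c_0m/2}$.

If $D_a>\kappa m$, let $\pi_a$ be the point mass at zero. For small $\delta$ we have $|Q_a(x)|\le D_a/4$ on $|x|\le2\delta$. Hence $e_a\le e^{D_a/4}\le e^{D_a-3\kappa m/4}$.

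In both cases $e_a\le e^{-c_0m/2}+e^{D_a-3\kappa m/4}$. Expanding the product and using \eqref{eq:Dmoment},
\[
\E\prod_{a\in A}e_a\le\bigl(e^{-c_0m/2}+2e^{-\kappa m/2}\bigr)^{|A|},
\]
which proves (iii). Property (ii) is \eqref{eq:exact}. Finally, $G$ is mixing because its covariances are summable. The Poisson variables, grouped by the earliest time in $\supp k$, form an i.i.d.\ sequence. The array $(\pi_a,R_a)$ is a shift-equivariant function of these, so it is stationary and mixing.
\end{proof}

\subsection{From generating functions to total variation}
The preceding identities hold only near the origin. Childless immigrants supply the smoothing that makes this sufficient.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b_*>0$ be a lower bound for the components of $b$. Choose $\varepsilon'>0$ so that $\|z\|_\infty\le\varepsilon'm$ implies $|\nu^z-mb|\le\varepsilon m$ and $mb_*/2\le\nu^z\le Mm$ componentwise. Apply Lemma~\ref{lem:decouple} with $\varepsilon'$. Given its array, draw $Z_a\sim\pi_a$ independently, and put $\nu=\nu^Z$. This signal has the stated bounds and is stationary and ergodic under shifts by $h$.

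Let $W$ be the set of $dn$ observed sites. For a function on the torus $(\R/2\pi\Z)^W$, let $\|\cdot\|$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative, and characteristic functions have norm one. If $\phi$ and $\phi'$ are the characteristic functions of $\mathsf P^n_m$ and $\mathsf P^n_{\psi,\nu}$, then $2d_{\rm TV}=\|\phi-\phi'\|$.

\emph{Cutoffs.} Take $\zeta_0\in C_c^\infty(\R)$ equal to the identity on $[-1,1]$, and let $\zeta$ be the periodic extension of $\eta\zeta_0(\cdot/\eta)$. For small $\eta$ its $l$th Fourier coefficient is $O(\eta^2/(1+\eta^2l^2))$, so $\eta\le\|\zeta\|=O(\eta)$. Fix $\eta\le r$ so small that the field $g$ has $\mathcal A_{\|\zeta\|}$-norm at most $\delta$. Let $\widetilde g_a(\vartheta)$ be $g_a$ evaluated at $\theta_{a'}=i\zeta(\vartheta_{a'})$ for $a'\in W$ and $\theta_{a'}=0$ elsewhere. A nonconstant monomial has at most $n$ time translates supported in $W$. Therefore
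\begin{equation}\label{eq:gnorm}
\|\widetilde g_a\|\le\delta,\qquad\sum_{a\in\cS}\|\widetilde g_a\|\le dn\delta .
\end{equation}
Choose a smooth periodic $\chi_0$ equal to one for $|\vartheta|\le\eta/2$ and zero for $\eta\le|\vartheta|\le\pi$. Put $\chi=\prod_{a\in W}\chi_0(\vartheta_a)$. On the support of $\chi$ we have $\widetilde g_a(\vartheta)=g_a(i\vartheta)$.

\emph{High frequencies.} Consider the data-generating process, or kernel $\psi$ with any signal bounded below by $mb_*/2$. Separate the childless immigrants produced by a constant part of the signal. This writes the count vector as the sum of i.i.d.\ Poisson variables with mean $\gamma m$ and an independent vector, for a fixed $\gamma>0$. Its characteristic function $\phi''$ is thus $\prod_{a\in W}p(\vartheta_a)$ times another characteristic function, where $p(\vartheta)=\exp\{\gamma m(e^{i\vartheta}-1)\}$.

The $C^1$ norm of $p(1-\chi_0)$ is exponentially small in $m$, and in one variable it controls $\|\cdot\|$. After decreasing the constant $c$ of Lemma~\ref{lem:decouple}, we have $\|p(1-\chi_0)\|\le e^{-cm}$ for large $m$. Put $u=dne^{-cm}$. Expanding $\prod_a\{p-p(1-\chi_0)\}(\vartheta_a)$ gives
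\begin{equation}\label{eq:smooth}
\|(1-\chi)\phi''\|\le e^u-1,\qquad\|\chi\phi''\|\le e^u .
\end{equation}

\emph{Low frequencies.} For finite $A\subset\cS$, let $g_A$ be $g(i\vartheta)$ with the coordinates outside $A$ set to zero. Given the array $(\pi_a,R_a)$, let $\phi_A$ be the characteristic function of the counts under $\psi$ and $\nu^z$, where $z_a\sim\pi_a$ independently for $a\in A$ and $z_a=0$ elsewhere. It satisfies \eqref{eq:smooth}. By Lemmas~\ref{lem:change}(i) and \ref{lem:decouple}(ii),
\begin{equation}\label{eq:expand}
\chi\,e^{mF_b}\bigl\{e^{mH(g_A)}-\E e^{\ip Z{g_A}}\bigr\}
=\sum_{\emptyset\ne B\subset A}\E\Bigl[\chi\,\phi_{A\setminus B}\prod_{a\in B}R_a(\widetilde g_a)\Bigr].
\end{equation}
Cauchy's estimates and $R_a(0)=0$ give
\[
\|R_a(\widetilde g_a)\|\le e_a\sum_{j\ge1}\bigl(\|\widetilde g_a\|/(2\delta)\bigr)^j\le e_a\|\widetilde g_a\|/\delta .
\]
By Lemma~\ref{lem:decouple}(iii) and \eqref{eq:gnorm}, the norm of \eqref{eq:expand} is at most
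\[
e^u\Bigl\{\prod_{a\in A}\bigl(1+e^{-cm}\|\widetilde g_a\|/\delta\bigr)-1\Bigr\}\le e^u(e^u-1).
\]
Let $A\uparrow\cS$. Since $g(i\vartheta)\in\ell^1$ and $Z$ is bounded, the left side of \eqref{eq:expand} converges boundedly to $\chi(\phi-\phi')$, by Lemma~\ref{lem:change}. Fatou's lemma applied to the Fourier coefficients preserves the bound.

Together with \eqref{eq:smooth}, this gives $2d_{\rm TV}\le(2+e^u)(e^u-1)\le9u$ when $u\le1$. The bound $2d_{\rm TV}\le9u$ is trivial when $u>1$. Decreasing $c$ absorbs the constant for large $m$.
\end{proof}

\begin{remark}[Alignment with the grid]
When $\psi=0$, the signal can be made stationary in continuous time. Fix $w\in(0,1)$ and take an independent $U$ uniform on $[0,h)$. Spread the signal's mass in bin $t$ uniformly over $[U+th,U+th+wh)$. The new signal is stationary and bounded by $Mm/w$. Its bin masses are unchanged when $U\le(1-w)h$, so the total variation bound becomes $w+ne^{-cm}$. We make no corresponding claim for $\psi\ne0$.
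\end{remark}

\section{Identification limits}\label{sec:limits}

\subsection{The record length needed to reject a kernel}
Let $n_m(\psi)$ be the least $n$ for which some test on $n$ bins has error probability at most $1/4$ under $\mathsf P^n_m$ and under every level-$m$ competitor with kernel $\psi$. Set $n_m(\psi)=\infty$ if there is no such test.

\begin{theorem}[Testing dichotomy]\label{thm:dichotomy}
Under Assumption~\ref{ass}, let $\psi$ be stable.
\begin{enumerate}[label=(\roman*)]
\item If $\psi$ is not compatible, then $\sup_mn_m(\psi)<\infty$. The test uses only sample moments of orders one and two.
\item If $\psi$ is strictly compatible, then $n_m(\psi)\ge\frac12e^{cm}$ for some $c>0$ and all large $m$.
\item If $\Phi\ne0$, then $n_m(0)\le e^{Cm}$ for some $C$ and all $m$.
\end{enumerate}
In particular, $n_m(0)=e^{\Theta(m)}$ whenever $\Phi\ne0$ and $f\succ hD_\Lambda$ at every frequency.
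\end{theorem}

\begin{proof}
Part (ii) follows from Theorem~\ref{thm:main}, since such a test requires total variation at least $1/2$.

(i) For a finitely supported real array $w$, put $U^w_t=m^{-1/2}\ip{\tau^tw}{X-mh\Lambda}$. Its variance $V(w)$ under the data-generating process does not depend on $m$ or $t$. Define integrable vector functions $k_i$ and $k_w$ by
\[
k_i(s)_j=\E\xi^{j,s}_{(0,i)},\qquad k_w(s)_j=\E\ip w{\xi^{j,s}}^2,
\]
using clusters of $\psi$. A symmetric block Toeplitz matrix is positive semidefinite exactly when its symbol is. Incompatibility therefore says that each $b\in\mathcal B$ has $\int k_i\cdot b\ne h\Lambda_i$ for some $i$, or $\int k_w\cdot b>V(w)$ for some $w$. The set $\mathcal B$ is weak-$*$ compact in $L^\infty$. So there are $\eta>0$ and a finite family $\mathcal W$ such that $\mathcal B$ lies in the weak-$*$ open set
\[
O=\Bigl\{b:\ \max_i\Bigl|\int k_i\cdot b-h\Lambda_i\Bigr|>4\eta\ \text{ or }\ \max_{w\in\mathcal W}\Bigl(\int k_w\cdot b-V(w)\Bigr)>4\eta\Bigr\}.
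\]
Decide for the data-generating process when, for all $i$ and all $w\in\mathcal W$,
\begin{equation}\label{eq:test}
\Bigl|\frac1{nm}\sum_{t=0}^{n-1}X_{(t,i)}-h\Lambda_i\Bigr|\le\eta,\qquad\frac1n\sum_{t=0}^{n-1}(U^w_t)^2\le V(w)+\eta .
\end{equation}
We may take each $w$ supported at nonnegative times, so this uses $n+O(1)$ bins. The data-generating process has cumulant sums of order $m$, as in \eqref{eq:cumsum}, because its log generating function is $m$ times the potential $F$. By Chebyshev's inequality, \eqref{eq:test} holds with probability $1-O(1/n)$, uniformly in $m$.

For a competitor, condition on $\nu$ and put $\bar\nu_n(s)=(nm)^{-1}\sum_{t=0}^{n-1}\nu_{s+th}$. This function has values in $[0,M]^d$ and changes by at most $M/n$ under a shift by $h$. Every weak-$*$ cluster point of such functions as $n\to\infty$ lies in $\mathcal B$. Hence $\bar\nu_n\in O$ for all large $n$, uniformly in $\nu$ and $m$.

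The sample mean in \eqref{eq:test} has expectation $\int k_i\cdot\bar\nu_n$ and variance $O(1/n)$. Write $U^w_t=e_t+U^\circ_t$ with $e_t=\E U^w_t$, and put $\bar e=n^{-1}\sum e_t^2$. By \eqref{eq:cumsum}, $n^{-1}\sum(U_t^\circ)^2$ has mean $\int k_w\cdot\bar\nu_n$ and variance $O(1/n)$. The cross term $2n^{-1}\sum e_tU^\circ_t$ is centered with variance $O(\bar e/n)$, so it is below $-\bar e-\eta$ with probability $O(1/n)$. Thus $n^{-1}\sum(U^w_t)^2\ge\int k_w\cdot\bar\nu_n-2\eta$ with probability $1-O(1/n)$. Since $\bar\nu_n\in O$, \eqref{eq:test} fails with probability $1-O(1/n)$, uniformly in $\nu$ and $m$.

(iii) Since $\Phi\ne0$, there is an $l$ such that a cluster rooted in bin $t$ can have two or more points in bins $t,\dots,t+l-1$ with positive probability. The numbers of such clusters produced by the baseline $m\mu$ are independent over $t$ and Poisson with mean $pm$, where $p>0$. For an integer $K$, each is at least $Km$ with probability at least
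\[
e^{-pm}(pm)^{Km}/(Km)!\ge e^{-Am},\qquad A=p+K\log(K/p).
\]
Under a Cox competitor, the total count in $l$ bins is dominated by a Poisson variable with mean $p'm$, where $p'=dlhM$. It reaches $2Km$ with probability at most $e^{-Bm}$, where $B=2K\log(2K/(ep'))$. Choose $K$ so that $A>0$ and $B\ge A+4$. Inspect $\lceil e^{(A+1)m}\rceil$ starting bins, and reject the Cox hypothesis if some total reaches $2Km$. The two error probabilities are at most $\exp(-e^m)$ and $2e^{-3m}$.
\end{proof}

Theorem~\ref{thm:main} also limits inference. A confidence set for the kernel with coverage $1-\alpha$ over all competitors must contain a given strictly compatible $\psi$ with $\mathsf P^n_m$-probability at least $1-\alpha-ne^{-cm}$, for large $m$.

\subsection{Strictly compatible kernels}
The hypothesis holds for the kernel shapes most often fitted.

\begin{proposition}[Mixtures of exponentials]\label{prop:cm}
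Under Assumption~\ref{ass}, suppose $\Phi$ is nonsingular and
\[
D_\Lambda^{-1/2}\varphi(u)D_\Lambda^{1/2}=\int_{(0,\infty)}\beta e^{-\beta u}A(\mathrm d\beta),
\]
where the measure $A$ takes symmetric positive semidefinite values. Then $\alpha\varphi$ is strictly compatible for every $\alpha\in[0,1)$. So is every kernel of sufficiently small $L^1$ norm.
\end{proposition}

\begin{proof}
Put $z_\beta=\beta/(\beta+i\omega)$, $B=\int z_\beta A(\mathrm d\beta)$ and $K=\int|z_\beta|^2A(\mathrm d\beta)$. Nonsingularity of $\Phi$ gives $K\succ0$. Since $\re z_\beta=|z_\beta|^2$, we have $B+B^*=2K$. The total mass of $A$ has norm $\rho(\Phi)$, so Cauchy--Schwarz gives $B^*B\preceq\rho(\Phi)K$. Hence
\[
(I-\alpha B)^*(I-\alpha B)-(I-B)^*(I-B)=(1-\alpha)\{2K-(1+\alpha)B^*B\}\succ0 .
\]
The constant baseline $b=(I-\alpha\Phi)\Lambda$ is positive and at most $\Lambda$. With kernel $\alpha\varphi$ it gives mean intensity $\Lambda$ and Bartlett spectrum
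\[
S_\alpha=D_\Lambda^{1/2}[(I-\alpha B)^*(I-\alpha B)]^{-1}D_\Lambda^{1/2}\prec S_1\preceq S .
\]
The weights in \eqref{eq:spectrum} are nonnegative and the weight for $l=0$ is positive, so the strict inequality survives binning.

For the last assertion take $b=(I-\Psi)\Lambda$. As $\|\psi\|_1\to0$, we have $b\to\Lambda$ and $f_{\psi,b}\to hD_\Lambda$ uniformly. The case $\alpha=0$ shows that $hD_\Lambda\prec f$.
\end{proof}

For $d=1$ this covers every nonzero stable completely monotone kernel. Each smaller branching ratio, including zero, then requires exponentially many bins to exclude. In several dimensions, every directed graph is the support of a strictly compatible kernel under the same hypothesis.

\begin{remark}[The delayed counterpart]
The Hawkes counterpart in Corollary~3 of \citet{JungLee} has $S-D_\Lambda$ positive semidefinite of rank one. The zero kernel is compatible, but not strictly so at $\lambda=0$, and Theorem~\ref{thm:main} does not apply. Now replace an arbitrarily small part of each baseline by an independent exponential shot noise with the same mean. By \eqref{eq:spectrum}, $S\succ D_\Lambda$ at every frequency. Detecting any excitation in this perturbed process takes $e^{\Theta(m)}$ bins.
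\end{remark}

\section{Information in event times}\label{sec:times}
We now show that the exponential barrier can be a consequence of finite time resolution. The next theorem is a quantitative form, for smooth kernels, of the non-Cox result of \citet{Petrillo}.

\begin{theorem}[Polynomial separation from event times]\label{thm:times}
Under Assumption~\ref{ass}, let $d=1$ and $Y\equiv0$. Suppose that $\varphi\in C^3[0,\infty)$, that $\varphi$ and its first three derivatives are bounded and integrable, and that $\varphi(0)>0>\varphi'(0)$. Suppose also that $\varphi$ is not of the form $\alpha e^{-\beta u}$. Then there are $C<\infty$ and tests based on the event times in $[0,m^C]$ whose rejection probability, as $m\to\infty$, tends to one under the Hawkes process and to zero uniformly over all Cox processes with locally integrable intensity.
\end{theorem}

As in \citet{Petrillo}, the test rests on a polynomial that is nonnegative at every latent intensity. The new point is that its degree can be held fixed as $m$ grows. Given a finite partition of an interval and a polynomial $\Pi$ with one variable per cell, let $\widehat\Pi$ be the statistic obtained by replacing each power of a variable with the corresponding falling factorial of the cell count. For a Poisson process, $\E\widehat\Pi$ is $\Pi$ evaluated at the cell means.

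\begin{proposition}[A violated inequality of fixed degree]\label{prop:witness}
Under the hypotheses of Theorem~\ref{thm:times}, there are $L,C,c>0$ with the following property. For all large $m$ there are a partition of $[0,L]$ into at most $Cm^2$ intervals and a polynomial $\Pi$, of degree at most $C$ and with coefficients bounded by $m^C$, such that $\Pi$ is the square of a real polynomial and $\E\widehat\Pi\le-cm$ under the Hawkes process at level $m$.
\end{proposition}

The proof is in Appendix~\ref{app:witness}.

\begin{proof}[Proof of Theorem~\ref{thm:times}]
Compute $\widehat\Pi$ in each of $n$ consecutive windows of length $L$. Reject if every window contains at most $m^2$ events and the average of these statistics is at most $-1$. A window with $N$ events has $|\widehat\Pi|\le m^{C_1}(1+N)^{C_1}$ for a constant $C_1$.

Under a Cox law, condition on the intensity. If some window has mean count above $2m^2$, Chebyshev's inequality bounds the rejection probability by $2/m^2$. Otherwise the $n$ statistics are independent, with nonnegative means and variances at most $m^{C_2}$. The rejection probability is then at most $m^{C_2}/n$.

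Under the Hawkes law the average has mean at most $-2$ for large $m$. Joint cumulants of cell counts are nonnegative and bounded by those of the enclosing window counts, which satisfy \eqref{eq:cumsum} with $L$ in place of $h$. The covariance of two monomials is a sum of products of cumulants in which some factor links the two windows. The variance of the average is therefore at most $m^{C_2}/n$, after increasing $C_2$. A window count exceeds $m^2$ with probability at most $e^{C_3m-c'm^2}$, by \eqref{eq:pgf}. Taking $n=\lceil m^{C_2+1}\rceil$ completes the proof.
\end{proof}

\begin{corollary}[The cost of binning]
Let $d=1$ and $Y\equiv0$. Let $\varphi$ be stable, and either a positive combination of two or more distinct exponentials (finitely many) or a shifted power law $\alpha(u_0+u)^{-p}$ with $\alpha,u_0>0$ and $p>1$. Consider testing the Hawkes process with baseline $m\mu$ against Cox processes with intensity at most $Mm$. The record length required is $e^{\Theta(m)}$ for counts at any fixed bin width, and at most polynomial in $m$ for exact event times.
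\end{corollary}

\begin{proof}
These kernels satisfy the hypotheses of Proposition~\ref{prop:cm} and Theorem~\ref{thm:times}. Apply Theorem~\ref{thm:dichotomy}.
\end{proof}

\section{Conclusion}
With fixed bins, high activity and a bounded but otherwise unrestricted latent signal, the first two moments decide which kernels can be rejected from a record of subexponential length, apart from the boundary case. No higher-order cumulant, likelihood or other statistic rejects a strictly compatible kernel sooner. A method that does so must draw on a restriction of the signal, such as a factor structure, or on additional observations. For the univariate kernels of Theorem~\ref{thm:times}, finer timestamps are enough.

We have not treated kernels that are compatible without being strictly compatible. The exponential upper bound is proved only for the hypothesis of no excitation. The transition between the exponential and polynomial regimes, as the bin width shrinks with $m$, also remains open.

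\appendix
\section{Proof of the one-site approximation}\label{app:one}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
All constants depend only on $r_0,C_0,\sigma,\varepsilon$, and we may decrease $\varepsilon$. By Cauchy's estimates there are $\beta,C_1>0$, independent of $\varepsilon$, such that $\re q''\ge\sigma^2/2$ and $|q''|,|q'''|\le C_1$ on the square $\{s+it:|s|,|t|\le\beta\}$. Taylor's formula gives, on this square,
\begin{equation}\label{eq:taylor}
0\le q(s)\le C_1s^2/2,\qquad\re q(s+it)\le q(s)-\sigma^2t^2/4 .
\end{equation}
For real $y$ define
\[
p(y)=\frac m{2\pi i}\int_{-i\beta}^{i\beta}e^{m\{q(\zeta)-y\zeta\}}\dd\zeta .
\]
This is real by conjugate symmetry. For $|s|\le\beta$ the contour may be replaced by the polygon $\gamma_s$ through $-i\beta$, $s-i\beta$, $s+i\beta$ and $i\beta$.

\emph{Positivity.} For $|y|\le\varepsilon$ and small $\varepsilon$, there is a real $s$ with $q'(s)=y$ and $|s|\le2\varepsilon/\sigma^2\le\beta$. On the vertical part of $\gamma_s$, rescale $t$ by $\sqrt m$. Using \eqref{eq:taylor} for domination and the bound on $q'''$, its contribution is
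\[
e^{m\{q(s)-ys\}}\sqrt{m/(2\pi q''(s))}\,\{1+O(m^{-1/2})\}.
\]
Here $q(s)-ys=O(\varepsilon^2)$. On the horizontal parts, $\re\{q(\zeta)-y\zeta\}\le O(\varepsilon^2)-\sigma^2\beta^2/4$. For small fixed $\varepsilon$ and large $m$ the vertical part dominates, so $p>0$ on $[-\varepsilon,\varepsilon]$.

\emph{Transform.} Let $s_0=\min(\beta,\varepsilon/C_1)$ and $c_1=\min(\varepsilon s_0/2,\sigma^2\beta^2/4)$. By \eqref{eq:taylor}, $\re\{q(\zeta)\mp\varepsilon\zeta\}\le-c_1$ on $\gamma_{\pm s_0}$. Use $\gamma_{s_0}$ for $y>0$ and $\gamma_{-s_0}$ for $y<0$, and integrate first in $y$. For $|x|\le s_0/2$,
\[
\int_{-\varepsilon}^\varepsilon e^{mxy}p(y)\dd y
=\frac1{2\pi i}\int_{\gamma_{s_0}}e^{mq(\zeta)}\frac{1-e^{-m\varepsilon(\zeta-x)}}{\zeta-x}\dd\zeta
-\frac1{2\pi i}\int_{\gamma_{-s_0}}e^{mq(\zeta)}\frac{1-e^{m\varepsilon(\zeta-x)}}{\zeta-x}\dd\zeta .
\]
The terms with numerator one form a Cauchy integral around $x$. The whole expression is therefore $e^{mq(x)}+O(e^{-c_1m+\varepsilon m|x|})$. At $x=0$ this shows that the total mass is $1+O(e^{-c_1m})$. Normalize $p$ on $[-\varepsilon,\varepsilon]$, and let $\pi$ be its image under $y\mapsto my$. Since $|q(x)|\le C_1|x|^2/2$, the claim follows with $c_0=c_1/2$ and $\delta_0$ small.
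\end{proof}

\section{Proof of the fixed-degree inequality}\label{app:witness}
This appendix proves Proposition~\ref{prop:witness}; its notation is local. We compute the moments that a latent intensity would have to possess. We then exhibit a polynomial variation of that intensity whose variance is too small for its covariance with the future, in violation of Cauchy--Schwarz.

\subsection{Factorial cumulants}
Rescale time so that $\varphi(0)=1$, and let $R=\sum_{k\ge1}\varphi^{*k}$. Differentiating $R=\varphi+\varphi*R$ shows that $R$ and its first three derivatives are bounded and integrable, with $R(0)=1$. Put
\[
\gamma=-R'(0),\qquad\chi=R'+\gamma R .
\]
Then $\gamma+1=-\varphi'(0)>0$ and $\chi(0)=0$. If $\chi$ vanished identically, $R$ and hence $\varphi$ would be exponential. So $\chi\not\equiv0$.

For a compactly supported step function $f$, let $K(f)=\log\E\prod_T(1+f(T))$ at level one, where $T$ runs over the events. The cluster equations are $K(f)=\mu\int v$, $1+v=(1+f)e^w$ and $w(s)=\int_s^\infty\varphi(u-s)v(u)\dd u$. With $g=v-w$ they become $K(f)=\Lambda\int g$ and the case $\xi=0$, $t=\infty$ of
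\begin{equation}\label{eq:volterra}
w(s)=\xi(s)+\int_s^tR(u-s)g(u)\dd u,\qquad g=fe^w+e^w-1-w,\qquad s\le t .
\end{equation}
We call $\xi$ the \emph{forcing} and give it the norm $\|\xi\|_1+\|\xi\|_\infty+\|\xi'\|_\infty$ on $(-\infty,t]$. When this norm and $\|f\|_1$ are small, \eqref{eq:volterra} is a contraction for $w$ on a small ball of $L^1\cap L^\infty$. Its solution is analytic in complex $(f,\xi)$, with uniform bounds. For small multiples of a fixed $f$ it is the probabilistic solution, by uniqueness, so it gives the correct Taylor coefficients of $K$.

The restriction of a solution to a shorter half-line solves the equation there. The discarded part of $g$ is absorbed into the forcing, and changes its norm by at most a constant times the $L^1$ norm of that part.

\subsection{One increment}
For small $\varepsilon$ put $f_\varepsilon=\varepsilon^{-2}(\mathbf 1_{[\varepsilon-\varepsilon^2,\varepsilon]}-\mathbf 1_{[0,\varepsilon^2]})$. Integration against $f_\varepsilon$ takes a smoothed increment over $[0,\varepsilon]$. Solve \eqref{eq:volterra} with $t=\varepsilon$ and $f=\theta f_\varepsilon$. Let $\Delta$ denote the difference from the solution with $\theta=0$ and the same forcing, and put $K_\varepsilon(\theta,\xi)=\Lambda\int_{-\infty}^\varepsilon\Delta g$. The error terms below are analytic and uniform on a fixed small ball of $(\theta,\xi)$. Cauchy's estimates therefore allow them to be differentiated.

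Differentiating \eqref{eq:volterra} on $[0,\varepsilon]$ gives
\begin{equation}\label{eq:ode}
-w'=g-\gamma w+\kappa,\qquad\kappa(s)=\gamma\xi(s)-\xi'(s)+\int_s^\varepsilon\chi(u-s)g(u)\dd u .
\end{equation}
The integral is $O(\varepsilon)$ because $\chi(0)=0$. Define
\[
\ell(y)=-\log(1-y),\qquad V(y)=y-(\gamma+1)(1-y)\ell(y),\qquad A=V+\gamma\ell .
\]
The substitution $y=1-e^{-w}$ turns \eqref{eq:ode} into
\[
-y'=\theta f_\varepsilon+V(y)+(1-y)\kappa .
\]
Without its last term this is, up to sign conventions, the branching equation that \citet{Petrillo} uses for exponential kernels.

Let $y_0=1-e^{-\xi(\varepsilon)}$, and let $\bar\kappa$ be the average of $\gamma\xi-\xi'$ on $[0,\varepsilon]$. Then $y(s)=y_0+\theta\int_s^\varepsilon f_\varepsilon+O(\varepsilon)$. The integral here lies in $[0,1]$, vanishes at $s=0$, and equals one outside a set of length $2\varepsilon^2$. Integrating the equation for $y$ and using $w=\ell(y)$,
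\[
\Delta w(0)=\varepsilon A_0+O(\varepsilon^2),\qquad\int_0^\varepsilon\Delta w=\varepsilon A_2+O(\varepsilon^2),
\]
where
\[
A_0=\frac{V(y_0+\theta)-V(y_0)-\theta\bar\kappa}{1-y_0},\qquad A_2=\ell(y_0+\theta)-\ell(y_0).
\]
Put $A_1=A_0+\gamma A_2$. Since $\Delta w(\varepsilon)=0$, integration by parts in \eqref{eq:ode} gives, for $\zeta\in C^1$,
\[
\int_0^\varepsilon\zeta\,\Delta g=\zeta(0)\Delta w(0)+\int_0^\varepsilon(\zeta'+\gamma\zeta)\Delta w-\int_0^\varepsilon\zeta\,\Delta\kappa,\qquad\Delta\kappa=O(\varepsilon).
\]
Taking $\zeta=1$ gives $\int_0^\varepsilon\Delta g=\varepsilon A_1+O(\varepsilon^2)$. Taking $\zeta=R(\cdot-s)$ shows that the forcing passed to $(-\infty,0]$ changes by
\begin{equation}\label{eq:output}
\varepsilon\{A_1R(-s)+A_2R'(-s)\}+O(\varepsilon^2).
\end{equation}
The error is in the forcing norm, by the bounds on the first three derivatives of $R$.

On $(-\infty,0]$ we have $f=0$, so $\int_{-\infty}^0g$ is an analytic function of the forcing with no constant or linear term. Expanding it at the forcing for $\theta=0$ gives
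\[
K_\varepsilon(\theta,\xi)=\varepsilon\Lambda\{(1+j_1(\xi))A_1+j_2(\xi)A_2\}+O(\varepsilon^2).
\]
Here $j_1,j_2$ are uniformly bounded analytic functions that vanish at $\xi=0$ and do not depend on $\theta$. In particular $K_\varepsilon=O(\varepsilon)$.

At $\xi=0$ we have $A_1=A(\theta)$ and $A_2=\ell(\theta)$. Since $A'(0)=0$, the part of $A_1$ that is linear in $\xi$ is $\{A'(\theta)+V(\theta)\}\xi(\varepsilon)-\theta\bar\kappa$. As $V=A-\gamma\ell$, we obtain
\begin{align}
K_\varepsilon(\theta,0)&=\varepsilon\Lambda A(\theta)+O(\varepsilon^2),\label{eq:K0}\\
\partial_\xi K_\varepsilon(\theta,0)[\xi]&=\varepsilon\Lambda\{A'(\theta)\xi(\varepsilon)-\theta\bar\kappa+a_1A(\theta)+a_2\ell(\theta)\}+O(\varepsilon^2\|\xi\|),\label{eq:K1}
\end{align}
where $a_1,a_2$ do not depend on $\theta$.

\subsection{The polynomial}
For a polynomial $P$ and a function $B$ analytic at zero, write $[P,B]=P(\partial_\theta)B|_{\theta=0}$. We have $A(0)=A'(0)=0$ and
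\[
A''(\theta)=\frac{\gamma+1}{1-\theta}+\frac\gamma{(1-\theta)^2}=\int_0^\infty e^{\theta x}\varpi(x)\dd x,\qquad\varpi(x)=(\gamma+1+\gamma x)e^{-x}.
\]
For $P(x)=xp(x)$ it follows that $[P,\theta]=p(0)$ and, with integrals over $(0,\infty)$,
\[
[P,\ell]=\int pe^{-x},\qquad[P,A]=\int\frac{p-p(0)}x\varpi,\qquad[P,A']=\int p\varpi,\qquad[P^2,A]=\int p^2\varpi .
\]
We claim that $P$ can be chosen with
\begin{equation}\label{eq:P}
[P,\theta]=1,\qquad[P,\ell]=[P,A]=0,\qquad |[P,A']|+|[P^2,A]|\ \text{arbitrarily small}.
\end{equation}
Let $L_k$ be the Laguerre polynomials and $p_N=N^{-1}\sum_{k=1}^NL_k$. Then $p_N(0)=1$, $\int p_Ne^{-x}=0$ and $\int p_N^2e^{-x}=1/N$. The identities $\sum_{k=0}^NL_k=L_N^{(1)}$ and $\int x(L^{(1)}_N)^2e^{-x}=N+1$ then give $\int p_N^2|\varpi|=O(1/N)$. Moreover,
\[
\int\frac{L_k-1}xe^{-x}=\sum_{j=1}^k\binom kj\frac{(-1)^j}j=-\sum_{j=1}^k\frac1j ,
\]
so $[xp_N,A]=-(\gamma+1)\log N+O(1)$. Since $\gamma+1\ne0$, there are weights $\alpha_N\to2$ such that $p=\alpha_Np_N+(1-\alpha_N)p_{N^2}$ has $[xp,A]=0$. Taking $N$ large proves \eqref{eq:P}.

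\subsection{A negative variance}
Choose $u_0>0$ with $\chi(u_0)\ne0$. For $l\in(0,u_0)$ put $f_*=\mathbf 1_{[u_0,u_0+l]}$ and $\xi_*(s)=\int R(u-s)f_*(u)\dd u$ for $s\le l$. Fix $l$ so small that
\[
c_*=\int_0^l(\gamma\xi_*-\xi_*')=\int_0^l\int\chi(u-s)f_*(u)\dd u\dd s\ne0 .
\]
Let $L=u_0+l$, $\varepsilon=l/m^2$, and $f_j=f_\varepsilon(\cdot-j\varepsilon)$ for $0\le j<m^2$. Partition $[0,L]$ at the jumps of these functions and of $f_*$. Let $D_j$ and $W$ be the linear forms in the cell variables whose coefficients are the values of $f_j$ and $f_*$. For a fixed $P$ satisfying the equalities in \eqref{eq:P}, put $S=\sum_jP(D_j)$.

Define a linear functional on polynomials by $\E^\circ\Pi=\E\widehat\Pi$, under the Hawkes law at level $m$. The joint cumulants of linear forms under $\E^\circ$ are $m$ times the derivatives of $K$ at zero. The moment--cumulant formula is algebraic and does not require positivity. Thus the $\E^\circ$-covariance of two monomials is a sum, over partitions in which some block meets both monomials, of products of cumulants.

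Cumulants of $D_j$ alone are $O(m\varepsilon)$, by \eqref{eq:K0}, and $m\varepsilon\to0$. The one-block partition therefore gives
\[
\Var^\circ P(D_j)=m\varepsilon\Lambda[P^2,A]+O(m^2\varepsilon^2).
\]

For $j<k$, we have $K(\theta f_j+\theta'f_k)=K(\theta'f_k)+K_\varepsilon(\theta,\xi)$, where $\xi$ is the translated forcing generated to the right of $(j+1)\varepsilon$. Between the two intervals, $w=O(\varepsilon)$ and so $g=O(\varepsilon^2)$. By \eqref{eq:output},
\[
\xi=\varepsilon A(\theta')\xi_1+\varepsilon\ell(\theta')\xi_2+O(\varepsilon^2),
\]
with $\xi_1,\xi_2$ of bounded norm and independent of $\theta'$. Since $K_\varepsilon=O(\varepsilon)$, the part of $K$ that depends on both variables has the form
\[
\varepsilon^2\{B_1(\theta)A(\theta')+B_2(\theta)\ell(\theta')\}+O(\varepsilon^3),
\]
with $B_1,B_2$ uniformly bounded and analytic. Mixed cumulants of $D_j$ and $D_k$ are thus $O(m\varepsilon^2)$, and partitions with several blocks contribute $O(m^2\varepsilon^3)$. In the one-block term, $P(\partial_{\theta'})$ annihilates the leading part, by \eqref{eq:P}. Hence $\Cov^\circ(P(D_j),P(D_k))=O(m^2\varepsilon^3)$, uniformly in $j<k$.

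Finally, the forcing generated by $\theta'f_*$ has derivative $\xi_*$ at $\theta'=0$. By \eqref{eq:K1} and \eqref{eq:P},
\[
\Cov^\circ(P(D_j),W)=m\Lambda\int_{j\varepsilon}^{(j+1)\varepsilon}\bigl\{[P,A']\xi_*-(\gamma\xi_*-\xi_*')\bigr\}+O(m^2\varepsilon^2).
\]
Also $\Var^\circ W=mv_*$ for a real constant $v_*$. Summing over the $l/\varepsilon$ intervals and using $m^2\varepsilon=l$, we get, for fixed real $t$,
\[
\Var^\circ(S+tW)=m\Bigl\{\Lambda l[P^2,A]+2t\Lambda[P,A']\int_0^l\xi_*-2t\Lambda c_*+t^2v_*\Bigr\}+O(1).
\]
Choose $t$ small, with the sign of $c_*$, so that $-2t\Lambda c_*+t^2v_*<0$. Then choose $P$ by \eqref{eq:P} so that the expression in braces is negative. Neither choice depends on $m$. The polynomial
\[
\Pi=\{S+tW-\E^\circ(S+tW)\}^2
\]
has fixed degree and coefficients bounded by a power of $m$. It satisfies $\E\widehat\Pi=\Var^\circ(S+tW)\le-cm$ for all large $m$. \qed

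\end{document}
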